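# The price of super optimal rates in adaptive density estimation for absolutely regular processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, in $\mathbb L_2([0,1])$, the bounded marginal density of a process observed up to time $T$, continuously or with a sampling step at most one. Given upper bounds on the density and on the $\beta$-mixing coefficients, we select among projection estimators and prove an oracle inequality involving their exact risks. Suppose that the coefficients are at most $(1+u)^{-1-\theta}$ and that the density has Besov regularity $\alpha$, smaller than the order of the models. The estimator then attains the rate $T^{-2\alpha/(2\alpha+1)}$ for every $\theta>0$ and every such step, whereas Comte & Merlevède (2005) need at least $\theta>3$ and a restricted step. With continuous observation, the same estimator attains the rate $1/T$ under their Castellana–Leadbetter type condition when $\alpha\ge 1/2+1/\theta$. Below this threshold, no estimator keeps both guarantees uniformly over the processes with mixing coefficients of this order. For continuous observation we also find the best rate compatible with the first guarantee, logarithms included, on a scale of variance conditions joining the two situations.

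*Key Words:* absolute regularity, Castellana–Leadbetter condition, cost of adaptation, oracle inequality, projection estimator, sampling.

## 1 Introduction

### 1.1 The problem and the setting

Let $X=(X_t)$ be a measurable real process whose variables have a common density $f$. It is observed on $(0,T]$, either continuously or at times $\delta,2\delta,\dots,n\delta=T$. We estimate $f$ on $A=[0,1]$ with the risk $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L_2(A)$. Functions on $A$ are extended by zero. We assume throughout that $f\le M$ on $A$, with $M\ge1$, so that $\|f\|^2\le M$. Dependence is measured by

$$\beta_u=\sup_t\beta\big(\sigma(X_s,\,s\le t),\ \sigma(X_s,\,s\ge t+u)\big),$$

where $\beta(\mathcal U,\mathcal V)$ is the total variation distance between the joint law on $\mathcal U\otimes\mathcal V$ and the product of its marginals.

Comte & Merlevède (2005), hereafter CM, obtain two kinds of rates. For the first, suppose that $(X_s,X_t)$ has a density $f\otimes f+g_{|t-s|}$ for $s\ne t$, and consider their variant of the condition of Castellana & Leadbetter (1986):

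**WCL** For some integrable function $k$ and all $x$, $\ \sup_y\int_0^\infty|g_u(x,y)|\,du\le k(x)$.

This condition expresses, in particular, that the paths are irregular. Under WCL, a projection estimator of large dimension has the "super optimal" risk $O(1/T)$.

The second result, Theorem 7 of CM, assumes nothing about the local behaviour of the paths. Suppose that $\beta_u\le(1+u)^{-1-\theta}$, that $\delta=n^{-a}$ with $0<a<1/2$, and that $\theta>3/(1-2a)$. (They also allow $\delta=\log^{-2}n$ with $\theta>3$.) Then a penalized projection estimator has a risk bounded by

$$C\min_m\Big\{\|f-f_m\|^2+\frac{D_m}{T}\Big\},\tag{1.1}$$

where $f_m$ is the projection of $f$ on a model of dimension $D_m$. This gives the rate $T^{-2\alpha/(2\alpha+1)}$ for an unknown regularity $\alpha$.

These results concern different estimators, and choosing between them requires knowing whether the paths are irregular. We construct a single estimator that does not use this information, and we compute the cost of not having it. For the usual dyadic models, and given $M$ and $\theta$, we prove the following.

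- The bound (1.1) holds for every $\theta>0$ and every $\delta\le1$, and also for continuous observation.
- With continuous observation, the same estimator has risk $O(1/T)$ under WCL if $\alpha\ge1/2+1/\theta$. Here and below, $\alpha$ is smaller than the order of the models.
- If $\alpha<1/2+1/\theta$, no estimator has both properties uniformly over the stationary processes with $\beta_u\le u^{-1-\theta}$, $u\ge1$. Under WCL, the best rate compatible with (1.1) is then
$$\Big(\frac{\log T}{T}\Big)^{\frac{1+\theta}{2+\theta}\max\left(1,\ \frac{4\alpha}{2\alpha+1}\right)} .$$

The upper bounds all follow from one oracle inequality, in which $D_m/T$ is replaced by the exact variance of the projection estimator, plus an explicit remainder.

### 1.2 Related work

For absolutely regular sequences, adaptive estimators are due to Tribouley & Viennet (1998) and Comte & Merlevède (2002). Lerasle (2009) lowers the requirement $\theta>3$ to $\theta>2$, for a bound in probability. The closest earlier result to our oracle inequality is that of Lerasle (2011), whose resampling penalties estimate the variance from the data. In the $\beta$-mixing case it also needs $\theta>2$, and it assumes an oracle risk of at least order $(\log n)^8/n$, which excludes parametric rates. Asin & Johannes (2016) give another data-driven method for rapidly mixing sequences. Lerasle's leading constants tend to one, and the bias in CM has the factor 3. We do not improve these constants, and ours are large.

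In continuous time, Blanke & Bosq (2000) describe rates lying between the usual one and $1/T$. Blanke (2004) studies kernel estimators that adapt to the regularity of the paths. Bosq & Blanke (2004) obtain super optimal rates on a dense family of densities, and Amorino & Gloter (2022) analyse the effect of sampling for exponentially mixing diffusions. To our knowledge, neither the threshold $1/2+1/\theta$ nor the corresponding rates have appeared before.

Our construction borrows several ideas. Selection by pairwise tests follows Birgé (2006), and the preference for the smaller model follows Lepskii (1990). Voting over blocks is the median-of-means principle; see Lerasle & Oliveira (2011), who also treat mixing data, and Lugosi & Mendelson (2020). Controlling a median bias instead of estimating a variance is the idea of Kuchibhotla et al. (2024). Our lower bounds use the argument of Brown & Low (1996). The obstruction they exhibit resembles Huber contamination, studied for densities by Liu & Gao (2017) and Uppal et al. (2020). Here there are no outliers, and their role is played by rare long sojourns of the process.

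### 1.3 Outline

Section 2 defines the estimator and states the oracle inequality. Section 3 derives rates under arithmetical mixing, for continuous and sampled observations. Section 4 gives the matching lower bounds for continuous observation and the processes on which they rest. The proofs are in Section 5.

## 2 Selection among projection estimators

### 2.1 Models and variance terms

Let $S_1,\dots,S_N$ be linear spaces of bounded Borel functions on $A$, with dimensions $1\le D_1\le\dots\le D_N$ and orthonormal bases $(\varphi_{m,l})_{l\le D_m}$. We write $\Pi_m$ for the orthogonal projection on $S_m$, $\Pi_m(x,y)=\sum_l\varphi_{m,l}(x)\varphi_{m,l}(y)$ for its kernel, and $f_m=\Pi_mf$. We assume that, for some $\Phi\ge1$:

**M1** $\|h\|_\infty\le\Phi\sqrt{D_m}\,\|h\|$ for all $m'\le m$ and $h\in S_{m'}+S_m$.

**M2** $\|h\|_\infty\le\Phi\big(\|u\|_\infty+\sqrt{D_m}\,\|h-u\|\big)$ for all $m$, all $h\in S_m$ and all bounded $u$.

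Condition M1 corresponds to P2 in CM. Condition M2, possibly with a larger $\Phi$, follows from M1 and their localization condition

$$\sup_m\sup_{x\in A}\int_A|\Pi_m(x,y)|\,dy\le C_\varphi ,\tag{2.1}$$

by writing $h=\Pi_mu+\Pi_m(h-u)$. This covers dyadic piecewise polynomials and wavelets. For trigonometric polynomials, the same decomposition works with the de la Vallée Poussin operator in place of $\Pi_m$.

Stationarity is not assumed in this section. Sampled data are therefore included: one replaces $X$ by the step process $X_{\delta\lceil t/\delta\rceil}$, which has the same marginal density.

The projection estimators are computed on the first half of the path:

$$\hat f_m=\sum_{l\le D_m}\Big(\frac2T\int_0^{T/2}\varphi_{m,l}(X_t)\,dt\Big)\varphi_{m,l}.$$

With $I$ ranging over the subintervals of $(0,T]$, set

$$v_m=\sup_I\frac1{|I|}\sum_{l\le D_m}\operatorname{Var}\int_I\varphi_{m,l}(X_t)\,dt,\qquad \lambda_m=\sup_{I,h}\frac1{|I|}\operatorname{Var}\int_Ih(X_t)\,dt,$$

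where $h$ ranges over the unit balls of the spaces $S_{m'}+S_{m''}$ with $m',m''\le m$. Then

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+\frac{2v_m}T,\qquad\lambda_m\le MT,\tag{2.2}$$

and $\lambda_m\le v_m$ when the models are nested. The estimator uses neither $v_m$ nor $\lambda_m$.

### 2.2 The estimator

Fix a nonincreasing function $\bar\beta:(0,\infty)\to(0,1]$. For $x\ge1$, let $\nu(x)$ be the largest integer $\nu\ge1$ such that

$$\nu\,\bar\beta\Big(\frac T{8x\nu}\Big)\le1 .$$

Put

$$\varepsilon(x)=\frac1{\nu(x)},\qquad J=300\log(1+N+16MT),\qquad\varepsilon_T=\varepsilon(J),\qquad D_*=\frac M{\varepsilon_T}.$$

*The candidates.* Let $\bar f_0=0$. For $m\ge1$, let $\bar f_m=\hat f_m$ if $D_m\le D_*$, and $\bar f_m=\min(\max(\hat f_m,0),M)$ otherwise. Go through $\bar f_0,\dots,\bar f_N$ in this order. Keep $\bar f_m$ if $\|\bar f_m\|^2\le4M$ and if its distance to every function already kept exceeds $T^{-1/2}$. Denote the kept functions, in order, by $G_0=0,G_1,G_2,\dots$

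*The blocks.* Let $K$ be a power of two. Cut $(T/2,T]$ into $2K$ equal intervals and retain the $K$ even-numbered ones. Cut the $k$-th retained interval into $2\nu(K)$ intervals of length

$$q_K=\frac T{8K\nu(K)},$$

and again retain the even-numbered ones. Let $W_{K,k}(h)$ be the mean value of $t\mapsto h(X_t)$ over the union of these $\nu(K)$ intervals.

*The tests.* For $i<j$, put $h=G_j-G_i$, and let $K=K_{ij}$ be the smallest power of two such that

$$K\ge150\log\big(1+(j-i)+T\|h\|^2\big).\tag{2.3}$$

Since $\|h\|^2\le16M$, we have $K\le J$. We say that $j$ beats $i$ if

$$W_{K,k}(h)>\tfrac12\big(\|G_j\|^2-\|G_i\|^2\big)+60\,\varepsilon(K)\|h\|_\infty\tag{2.4}$$

for at least $3K/4$ values of $k$. Otherwise $i$ beats $j$.

*The selection.* Let $\Delta(i)=\max\{\|G_i-G_j\|:j\text{ beats }i\}$, with $\max\emptyset=0$. The estimator is $\tilde f=G_{\hat\imath}$, where $\hat\imath$ is the smallest minimizer of $\Delta$.

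### 2.3 The oracle inequality

Let $w_m=0$ if the models are nested and $w_m=m$ otherwise. Define

$$x_m=\log\big(e+w_m+\lambda_m+TD_m\varepsilon(1)^2\big)$$

and

$$\rho_m=\begin{cases}\min\Big\{M\varepsilon_T,\ \dfrac{\lambda_mx_m}T+D_m\,\varepsilon(x_m)^2\Big\}&\text{if }D_m\le D_*,\\[2mm] M\varepsilon_T&\text{otherwise.}\end{cases}$$

By (2.2) and the monotonicity of $\varepsilon$, we have $x_m\le J$ whenever $D_m\le D_*$.

**Theorem 1** *Assume* M1 *and* M2*. Let $X$ be a measurable process with common marginal density $f\le M$ on $A$, and with $\beta_u\le\bar\beta(u)$ for all $u>0$. Then*

$$\mathbb E\|\tilde f-f\|^2\le C\min_{1\le m\le N}\Big\{\mathbb E\|\hat f_m-f\|^2+\rho_m\Big\}+\frac CT+CMJ\,\bar\beta\Big(\frac T{4J}\Big),$$

*where $C$ depends only on $\Phi$.*

**Remark 1.** In (2.3), the number of blocks depends on the distance between the two candidates, so a test is made very reliable only when an error would be costly. This is why $\rho_m$ contains $x_m$ rather than $\log T$, and why the rate $1/T$ can be reached without a logarithmic factor.

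## 3 Rates under arithmetical mixing

We now assume that $T\ge3$, that $N\le T$, and that for some $\theta>0$:

**AR** $\beta_u\le u^{-1-\theta}$ for all $u\ge1$.

If $X$ satisfies the condition $\beta_u\le(1+u)^{-1-\theta}$ of CM, then both $X$ and its step process satisfy AR for every $\delta\le1$. Indeed, sampling shortens a gap by at most $\delta$.

We use $\bar\beta(u)=\min(1,u^{-1-\theta})$ and write

$$\tau=\frac{1+\theta}{2+\theta}\in\Big(\frac12,1\Big),\qquad\alpha_\theta=\frac12+\frac1\theta .$$

Then $\nu(x)=\max\big(1,\lfloor(T/8x)^\tau\rfloor\big)$. Hence, with constants depending on $M$ and $\theta$,

$$\varepsilon(x)\le C\Big(\frac xT\Big)^\tau,\qquad\varepsilon_T\asymp\Big(\frac{\log T}T\Big)^\tau,\qquad\varepsilon_T^2+J\bar\beta\Big(\frac T{4J}\Big)\le\frac CT.\tag{3.1}$$

### 3.1 The adaptive bound for an arbitrary step

**Corollary 2** *Assume* M1 *and* M2*, and that the models are nested or satisfy $m\le cD_m^c$ for some $c$. Suppose that $f\le M$ on $A$ and that the observed process (the step process, in the sampled case) satisfies* AR *with $\theta>0$. Then*

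$$\mathbb E\|\tilde f-f\|^2\le C\min_{1\le m\le N}\Big\{\|f-f_m\|^2+\frac{D_m}T\Big\},\tag{3.2}$$

*where $C$ depends only on $\Phi,M,\theta$ and $c$.*

For these collections, the restrictions on $\theta$ and on the step in Theorem 7 of CM are thus removed.

**Remark 2.** For large $T$, the bound (3.2) requires no knowledge of $\theta$ or of a bound on $f$. Run the procedure with $M=\log T$ and $\bar\beta(u)=\min\{1,1/(u\log^4(e+u))\}$. For large $T$ we get $\nu(J)\ge\sqrt T$, hence $\varepsilon_T^2\le1/T$, and also $MJ\bar\beta(T/4J)=O(1/T)$. The proof of Theorem 1 uses $\beta_u\le\bar\beta(u)$ only at the lags $q_K$ and $T/4K\ge q_K$, for $K\le J$. These lags tend to infinity, because $\bar\beta(q_K)\le\varepsilon_T$. The proof of Corollary 2 therefore applies as soon as $T$ exceeds a threshold depending on $\theta$ and $\sup_Af$. The finer results below do use $\theta$ and $M$.

### 3.2 Besov balls and super optimal rates

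From now on, $S_m$ is the space of piecewise polynomials of degree less than $r$ on $2^{m-1}$ equal intervals, and $N=\lfloor T\rfloor$. These spaces are nested and satisfy M1, M2 and (2.1).

For $0<\alpha<r$, let $\mathbb B(\alpha,L)$ be the set of functions whose Besov seminorm $\sup_{t>0}t^{-\alpha}\omega_r(\cdot,t)_2$ on $A$ is at most $L$, where $\omega_r$ is the modulus of smoothness of order $r$. On this set $\|f-f_m\|\le CD_m^{-\alpha}$ (DeVore & Lorentz, 1993).

**Definition 3** *Fix $\theta>0$, $L>0$, $M\ge2$ and $\kappa\ge2$. Let $\mathcal P$ be the class of measurable strictly stationary processes that satisfy* AR *and have a marginal density $f\le M$ on $A$. For $0<\alpha<r$ and $0\le\gamma\le1$, let $\mathcal P(\alpha,\gamma)$ be the subclass on which $f\in\mathbb B(\alpha,L)$ and $v_m\le\kappa D_m^\gamma$ for all $m$ and $T$.*

For large $\kappa$, the case $\gamma=1$ puts no restriction on the paths; see (5.5). The case $\gamma=0$ contains WCL. Indeed, as in CM,

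$$v_m\le2\int_A\int_A|\Pi_m(x,y)|\int_0^\infty|g_u(x,y)|\,du\,dx\,dy\le2C_\varphi\int_Ak .\tag{3.3}$$

Define

$$R_T(\alpha,\gamma)=\begin{cases}(\log T/T)^{2\alpha/(2\alpha+\gamma)}&\text{if }\alpha\ge\frac12\text{ and }0<\gamma\le\frac1{1+\theta},\\ T^{-2\alpha/(2\alpha+\gamma)}&\text{otherwise,}\end{cases}$$

and

$$\psi_T(\alpha)=\begin{cases}(\log T/T)^{\tau}&\text{if }\alpha\le\frac12,\\ (\log T/T)^{4\alpha\tau/(2\alpha+1)}&\text{if }\frac12<\alpha<\alpha_\theta,\\ 0&\text{if }\alpha\ge\alpha_\theta .\end{cases}$$

Note that $4\alpha\tau/(2\alpha+1)<1$ exactly when $\alpha<\alpha_\theta$.

**Theorem 4** *With continuous observation, for every $0<\alpha<r$ and $0\le\gamma\le1$,*

$$\sup_{\mathcal P(\alpha,\gamma)}\mathbb E\|\tilde f-f\|^2\le C\max\{R_T(\alpha,\gamma),\psi_T(\alpha)\},$$

*where $C$ does not depend on $T$. The estimator does not depend on $\alpha,\gamma,L$ or $\kappa$.*

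### 3.3 Super optimal rates for sampled processes

**Proposition 5** *Let $X\in\mathcal P$, with $\beta_u\le(1+u)^{-1-\theta}$ and $f\in\mathbb B(\alpha,L)$, $0<\alpha<r$. Assume that $|g_u|\le\bar g(u)$ on $A^2$, where $\bar g$ is nonincreasing and integrable on $(0,\infty)$. If $X$ is observed at times $\delta,\dots,n\delta=T$ with $\delta\le1$, then*

$$\mathbb E\|\tilde f-f\|^2\le C\big(n^{-2\alpha/(2\alpha+1)}+T^{-1}+\psi_T(\alpha)\big),$$

*where $C$ does not depend on $T$ or $\delta$.*

In particular, the rate is $1/T$ if $\alpha\ge\alpha_\theta$ and $\delta\le T^{-1/(2\alpha)}$. Remark 3 of CM reaches this rate adaptively under geometric mixing, with a penalty calibrated for irregular paths. Here the mixing is arithmetical, and the estimator retains (3.2) when the assumption on $g_u$ fails.

## 4 Sharpness of the rates

### 4.1 The lower bound

Let $\mathcal P_0\subset\mathcal P$ consist of the processes whose marginal law is uniform on $A$. Consider estimators $\check f_T$, based on the whole path on $(0,T]$, such that

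$$\sup_{\mathcal P_0}\mathbb E\|\check f_T-f\|^2=O(T^{-s})\quad\text{for every }s<1.\tag{4.1}$$

This requirement is weak. It holds for every estimator that satisfies (3.2) uniformly over $\mathcal P$, since $S_1$ contains the constants. It also holds for every estimator that attains $T^{-2\alpha/(2\alpha+1)}$ over $\mathcal P$ on Besov balls of all orders.

**Theorem 6** *Let $0<\alpha<r$ and $0\le\gamma\le1$. With continuous observation, the minimax risk over $\mathcal P(\alpha,\gamma)$ is of order $T^{-2\alpha/(2\alpha+\gamma)}$. Every family of estimators satisfying (4.1) obeys*

$$\liminf_{T\to\infty}\ \frac{\sup_{\mathcal P(\alpha,\gamma)}\mathbb E\|\check f_T-f\|^2}{\max\{R_T(\alpha,\gamma),\psi_T(\alpha)\}}>0 .$$

Thus $\tilde f$ is rate optimal, on all these classes at once, among the estimators that satisfy (4.1). Any gap between its rate and the minimax rate is a cost of adaptation.

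**Corollary 7** *Let $0<\alpha<r$. Let $\mathcal W(\alpha)$ consist of the processes in $\mathcal P$ that have $f\in\mathbb B(\alpha,L)$ and satisfy* WCL *with $\int_Ak\le1$. With continuous observation, an estimator satisfying (3.2) uniformly over $\mathcal P$ can have risk $O(1/T)$ uniformly over $\mathcal W(\alpha)$ if and only if $\alpha\ge1/2+1/\theta$. For smaller $\alpha$, its best possible rate on $\mathcal W(\alpha)$ is $\psi_T(\alpha)$.*

### 4.2 A family of switching processes

Take finitely many bounded densities $s_j$ on $A$, with quantile functions $Q_j$, a probability vector $\pi=(\pi_j)$, and $\ell>0$. Let $\xi$ be the stationary Markov chain that is redrawn from $\pi$ at the times of a Poisson process of intensity $1/\ell$. Let $U$ be an independent stationary Brownian motion on the circle $[0,1)$, with variance parameter $H$. Denote by $\mathbb P_\pi$ the law of

$$X_t=Q_{\xi_t}(U_t).$$

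This process is strictly stationary, with marginal density $f_\pi=\sum_j\pi_js_j$.

**Lemma 8** *If $H$ is large enough, depending only on $\theta$, $r$ and $\max_j\|s_j\|_\infty$, the following hold.*

*(a) $\beta_u\le\frac12u^{-1-\theta}+\big(1-\sum_j\pi_j^2\big)e^{-u/\ell}$ for $u\ge1$.*

*(b) $v_m\le1+2\ell\sum_j\pi_j\|\Pi_m(s_j-f_\pi)\|^2$. If $\pi$ is a point mass,* WCL *holds with $k=\mathbf 1_A$.*

*(c) If all $\pi_j>0$ and $\chi^2=\sum_j(\pi'_j-\pi_j)^2/\pi_j$, the laws of the path on $(0,T]$ satisfy*

$$\mathbb E_\pi\Big(\frac{d\mathbb P_{\pi'}}{d\mathbb P_\pi}\Big)^2\le(1+\chi^2)\,e^{T\chi^2/\ell}.$$

The term $\psi_T$ comes from a process with uniform marginal that supplies part of the mass of a small interval through rare long sojourns. When no sojourn is observed, its path looks like that of a WCL process whose density has a dip on that interval.

## 5 Proofs

### 5.1 Proof of Theorem 1

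The function $\varepsilon$ is nondecreasing, and

$$\varepsilon(cx)\le2c\,\varepsilon(x)\qquad(c,x\ge1).\tag{5.1}$$

Indeed, if $\nu(x)\ge c$, the integer $\lfloor\nu(x)/c\rfloor\ge\nu(x)/2c$ satisfies the inequality defining $\nu(cx)$. If $\nu(x)<c$, the right side of (5.1) exceeds one.

For a bounded $h$, write $W_{K,k}(h)=\nu^{-1}\sum_{l\le\nu}Z_l$, where $\nu=\nu(K)$ and $Z_l$ is the mean value of $h(X_t)$ on the $l$-th retained interval of length $q_K$. Set

$$\sigma_K(h)^2=\max_k\ \nu^{-2}\sum_l\operatorname{Var}Z_l .$$

Jensen's inequality gives $\operatorname{Var}Z_l\le M\|h\|^2$, so

$$\sigma_K(h)^2\le M\varepsilon(K)\|h\|^2.\tag{5.2}$$

If $h\in S_{m'}+S_{m''}$ with $m',m''\le m$, then $\operatorname{Var}Z_l\le\lambda_m\|h\|^2/q_K$, so

$$\sigma_K(h)^2\le8K\lambda_m\|h\|^2/T.\tag{5.3}$$

The first bound of the next lemma involves no variance. This is what allows us to calibrate the test (2.4).

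**Lemma 9** *For every fixed bounded $h$ and all $K,k$,*

$$\mathbb P\big(W_{K,k}(h)>\langle f,h\rangle+60\varepsilon(K)\|h\|_\infty\big)\le0.65,$$

$$\mathbb P\big(W_{K,k}(h)<\langle f,h\rangle-40\varepsilon(K)\|h\|_\infty-5\sigma_K(h)\big)\le0.1 .$$

*Proof.* Put $B=2\|h\|_\infty$, which we may assume positive. The intervals defining the $Z_l$ are separated by $q_K$, and $\bar\beta(q_K)\le1/\nu$. Successive applications of Berbee's lemma (Berbee, 1979; see also Viennet, 1997) give, on an enlarged space, independent variables $Z_l^*$ distributed as $Z_l$, with $\mathbb P(Z_l\ne Z_l^*)\le1/\nu$.

The number of indices with $Z_l\neq Z_l^*$ has mean at most one. Outside an event of probability at most $0.05$, we therefore have $|\sum_l(Z_l-Z_l^*)|\le20B$.

Let $\Sigma=\sum_l(Z_l^*-\langle f,h\rangle)$ and $s^2=\operatorname{Var}\Sigma$. The summands are centered and bounded by $B$. If $s>10B$, the Berry–Esseen inequality for independent summands, whose constant is less than one (van Beek, 1972), gives

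$$\mathbb P(\Sigma>0)\le\tfrac12+B/s\le0.6 .$$

If $s\le10B$, Cantelli's inequality gives $\mathbb P(\Sigma>10B)\le1/2$. In both cases $\mathbb P(\Sigma>10B)\le0.6$. Since $30B/\nu=60\varepsilon(K)\|h\|_\infty$, the first bound follows.

The second bound follows from $\mathbb P(\Sigma<-5s)\le1/25$ and $s/\nu\le\sigma_K(h)$. □

We now fix $m$ and prove the theorem in four steps.

*Step 1: a reference candidate.* There is a kept function $G_i=\bar f_{m^\circ}$, with $m^\circ\le m$, such that

$$d_0:=\|G_i-f\|\le\|\hat f_m-f\|+T^{-1/2}.$$

To see this, note first that $\|\bar f_m-f\|\le\|\hat f_m-f\|$, because $0\le f\le M$. If $\|\bar f_m\|>2\sqrt M$, then $\|\bar f_m-f\|>\sqrt M\ge\|f\|$, and $G_0$ works. Otherwise $\bar f_m$ is either kept or within $T^{-1/2}$ of an earlier kept function.

Take the smallest suitable $i$, which depends only on the first half of the path. If $\hat\imath\ne i$, one of these two indices beats the other. Hence

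$$\|\tilde f-G_i\|\le\max\{\Delta(\hat\imath),\Delta(i)\}=\Delta(i).$$

*Step 2: the cost of errors.* For a pair $j<j'$, with $h=G_{j'}-G_j$ and $K=K_{jj'}$, let

$$\Gamma=\langle f,h\rangle-\tfrac12\big(\|G_{j'}\|^2-\|G_j\|^2\big)=\tfrac12\big(\|G_j-f\|^2-\|G_{j'}-f\|^2\big).$$

Say that the test *errs* in either of two cases:

- $\Gamma\le0$ and $j'$ beats $j$;
- $\Gamma>100\varepsilon(K)\|h\|_\infty+5\sigma_K(h)$ and $j$ beats $j'$.

Let $Y_K$ be the maximum of $\|G_i-G_j\|^2$ over those $j$ whose test against $i$ uses $K$ blocks and errs, with $Y_K=0$ if there is none. Then $0\le Y_K\le16M$.

Let $\mu_0$ be the normalized occupation measure of the path on $(0,T/2]$. Let $\mu_1,\dots,\mu_K$ be the normalized occupation measures such that $W_{K,k}(h)=\int h\,d\mu_k$. Then $Y_K$ is a function of $(\mu_0,\dots,\mu_K)$.

Each $\mu_k$ is measurable for the completed $\sigma$-field of the corresponding $X_t$, because a time integral of bounded variables lies in their closed linear span in $\mathbb L_2(\mathbb P)$. The successive sets of times are separated by at least $T/4K$. By induction, the joint law of $(\mu_0,\dots,\mu_K)$ is within $K\bar\beta(T/4K)$, in total variation, of the product of its marginals.

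Under this product law, condition on $\mu_0$. The candidates are then fixed and the $K$ events (2.4) are independent. By Lemma 9, each has probability at most $0.65$ when $\Gamma\le0$, and at least $0.9$ when $\Gamma>100\varepsilon(K)\|h\|_\infty+5\sigma_K(h)$. By Hoeffding's inequality, a test with $K$ blocks errs with conditional probability at most $e^{-K/50}$.

Summing over the powers of two $K\le J$ and using (2.3), we obtain

$$\begin{aligned}\mathbb E\sum_KY_K&\le32MJ\bar\beta\Big(\frac T{4J}\Big)+\mathbb E\sum_{j\ne i}\frac{\|G_i-G_j\|^2}{(1+|i-j|+T\|G_i-G_j\|^2)^3}\\&\le32MJ\bar\beta\Big(\frac T{4J}\Big)+\frac2T .\end{aligned}$$

*Step 3: tests that do not err.* Suppose that $j$ beats $i$ in a test that does not err. Put $h=G_i-G_j$ and $d=\|h\|$, and let $K$ be the number of blocks of this test. We claim that

$$d\le4d_0\quad\text{or}\quad d^2\le C\rho_m .$$

If $j>i$, then $\|G_j-f\|<d_0$, so $d\le2d_0$. Suppose now that $j<i$ and $d>4d_0$. Then $\Gamma\ge\frac12((d-d_0)^2-d_0^2)\ge d^2/4$. As the test does not err,

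$$d^2\le400\,\varepsilon(K)\|h\|_\infty+20\,\sigma_K(h).\tag{5.4}$$

Every kept function $G$ satisfies $\|G\|_\infty\le\Phi(M+\sqrt{D_*}\|G-f\|)$. This is M2 with $u=f$ if $G$ is not truncated, and it is trivial otherwise. Since $\|G_i-f\|+\|G_j-f\|\le d+2d_0\le2d$, we get

$$\|h\|_\infty\le2\Phi\big(M+\sqrt{D_*}\,d\big).$$

Insert this and (5.2) in (5.4), and use $\varepsilon(K)\le\varepsilon_T=M/D_*$. This gives

$$d^2\le C\big(M\varepsilon_T+d\sqrt{M\varepsilon_T}\big),$$

and hence $d^2\le CM\varepsilon_T$. The claim follows when $D_m>D_*$.

Assume next that $D_m\le D_*$. None of $G_0,\dots,G_i$ is then truncated, and $h\in S_{m'}+S_{m''}$ for some $m',m''\le m$. By M1, (5.3) and (5.4),

$$d^2\le C\big(D_m\varepsilon(K)^2+K\lambda_m/T\big).$$

It remains to show that $K\le Cx_m$, since (5.1) then gives $\varepsilon(K)\le C\varepsilon(x_m)$.

We always have $i-j\le m$. If the models are nested, the increments $G_{j+1}-G_j,\dots,G_i-G_{i-1}$ are orthogonal and have norms larger than $T^{-1/2}$, so $i-j\le Td^2$. In both cases $i-j\le w_m+Td^2$. Moreover, by (5.1),

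$$Td^2\le CK^2\big(\lambda_m+TD_m\varepsilon(1)^2\big).$$

The minimality of $K$ in (2.3) now yields

$$K\le300\log(1+w_m+2Td^2)\le C+600\log K+300x_m .$$

Since $x_m\ge1$, this implies $K\le Cx_m$, and the claim is proved.

*Step 4: conclusion.* By Step 3,

$$\Delta(i)^2\le16d_0^2+C\rho_m+\sum_KY_K .$$

By Step 1, $\|\tilde f-f\|^2\le2d_0^2+2\Delta(i)^2$. Take expectations, apply Step 2 and the bound on $d_0$, and minimize over $m$. □

### 5.2 Proof of Corollary 2

For a bounded $F$, the mean of $F(X_s,X_t)$ differs from its mean under independence by at most $2\|F\|_\infty\bar\beta(|t-s|)$. Apply this to $F=\Pi_m(\cdot,\cdot)$, and to $F=h\otimes h$ with $h$ as in the definition of $\lambda_m$. By M1, both are bounded by $\Phi^2D_m$. We also have $|\operatorname{Cov}(h(X_s),h(X_t))|\le M$. Therefore

$$v_m\le4\Phi^2D_m\int_0^\infty\bar\beta\le CD_m,\qquad\lambda_m\le2\int_0^\infty\min\{M,2\Phi^2D_m\bar\beta(u)\}\,du\le CD_m^{1/(1+\theta)}.\tag{5.5}$$

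The last inequality comes from splitting the integral at $D_m^{1/(1+\theta)}$.

Since $T\varepsilon(1)^2\le C$, we get $x_m\le C\log(eD_m)$, and so $\lambda_mx_m\le CD_m$. If $D_m\le D_*$, then $D_m\varepsilon(x_m)^2\le D_m\varepsilon_T^2$. If $D_m>D_*$, then $M\varepsilon_T\le D_m\varepsilon_T^2$. By (3.1), $\rho_m\le CD_m/T$ in both cases. Theorem 1 and (2.2) give the result. □

### 5.3 Proof of Theorem 4

The loss is at most $9M$, so we may assume $T$ large. For each value of $D$ used below, there is an $m\le N$ with $D/2<D_m\le D$. Theorem 1, (2.2) and (3.1) bound the risk by

$$C\big(D^{-2\alpha}+D^\gamma/T+\rho_m\big).$$

*Case 1: $\alpha<1/2$.* Take $D=T^{1/(2\alpha+\gamma)}$ and use $\rho_m\le M\varepsilon_T\le C\psi_T(\alpha)$.

*Case 2: $\gamma=0$ and $\alpha\ge\alpha_\theta$.* Take $D=T^{1/(2\alpha)}$. Then $D\le T^{\theta/(2+\theta)}=T^{2\tau-1}$, so $D\le D_*$ and $TD_m\varepsilon(1)^2\le C$. Since $\lambda_m\le\kappa$, we have $x_m\le C$, and hence $\rho_m\le C/T$.

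*Case 3: all other $(\alpha,\gamma)$.* Here $\alpha\ge1/2$. Write $R_T=R_T(\alpha,\gamma)$ and take $D=\min(D',D'')$, where

$$D'=R_T^{-1/(2\alpha)},\qquad D''=\varepsilon_T^{-2/(2\alpha+1)}\le D_* .$$

Then

$$D^{-2\alpha}+D^\gamma/T+D_m\varepsilon(x_m)^2\le2R_T+2\varepsilon_T^{4\alpha/(2\alpha+1)}.$$

The last term is $O(\psi_T(\alpha))$ if $\alpha<\alpha_\theta$. If $\alpha\ge\alpha_\theta$, then $\gamma>0$, and this term is $O(\log T/T)=O(R_T)$.

Finally, $\lambda_m\le v_m$, (5.5) and $x_m\le J$ give

$$\frac{\lambda_mx_m}T\le C\,(D')^{\min(\gamma,\,1/(1+\theta))}\,\frac{\log T}T .$$

If $0<\gamma\le1/(1+\theta)$, the right side equals $CR_T$. If $\gamma>1/(1+\theta)$, it is $o(R_T)$, because $D'$ is a positive power of $T$. If $\gamma=0$, then $\alpha<\alpha_\theta$ and it is $o(\psi_T(\alpha))$. □

### 5.4 Proof of Proposition 5

For the step process, the integral of $h$ along the path over $I$ equals $\sum_ic_ih(X_{i\delta})$, with $0\le c_i\le\delta$ and $\sum_ic_i=|I|$. Also, $\delta\sum_{j\ge1}\bar g(j\delta)\le\int_0^\infty\bar g$. Separate the diagonal and off-diagonal terms in the variances. Using M1, (2.1) and $\int_A|h|\le\|h\|$, we get

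$$\lambda_m\le M\delta+2\int_0^\infty\bar g,\qquad v_m\le\Phi^2\delta D_m+2C_\varphi\int_0^\infty\bar g .$$

Repeat the proof of Theorem 4 for $\gamma=0$, replacing $D$ by $\min(D,n^{1/(2\alpha+1)})$. The bounds on $\rho_m$ remain valid, since they use only $\lambda_m\le C$ and an upper bound on $D_m$. The bias and the additional variance $CD_m/n$ contribute at most $Cn^{-2\alpha/(2\alpha+1)}$ more. □

### 5.5 Proof of Lemma 8

The transition density $p_u$ of $U$ satisfies

$$|p_u-1|\le\bar p(u):=2\sum_{l\ge1}\exp\{-2(3.14)^2l^2Hu\},$$

as its Fourier expansion shows. We have $\int_0^\infty\bar p\le1/H$. For large $H$, we also have $\bar p(u)\le u^{-1-\theta}$ for all $u\ge1$.

(a) For a stationary Markov process, $\beta_u$ is the mean total variation distance between the transition law and the invariant law (Davydov, 1973). This is at most $\bar p(u)/2$ for $U$, and it equals $(1-\sum_j\pi_j^2)e^{-u/\ell}$ for $\xi$. By independence, the coefficient of $(U,\xi)$ is at most the sum of the two, and $X_t$ is a function of $(U_t,\xi_t)$.

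(b) Let $F_j$ be the distribution function of $s_j$. Conditioning on $\xi$ gives

$$\begin{aligned}g_u(x,y)={}&\mathbb E\Big[s_{\xi_0}(x)s_{\xi_u}(y)\big\{p_u(F_{\xi_0}(x),F_{\xi_u}(y))-1\big\}\Big]\\&+e^{-u/\ell}\sum_j\pi_j(s_j-f_\pi)(x)\,(s_j-f_\pi)(y).\end{aligned}$$

The first term is bounded by $\max_j\|s_j\|_\infty^2\,\bar p(u)$. For large $H$, the integral of this bound over $u$ is at most $\min(1,1/(2C_\varphi))$. As in (3.3), the first term then contributes at most one to $v_m$.

The second term contributes at most $2\ell\sum_j\pi_j\|\Pi_m(s_j-f_\pi)\|^2$. It vanishes when $\pi$ is a point mass, which gives WCL.

(c) The path is a function of $U$, of the Poisson times, and of $1+Z$ independent draws from $\pi$, where $Z$ is Poisson with mean $T/\ell$. Only the law of the draws depends on $\pi$. For these complete data, the likelihood ratio has second moment

$$\mathbb E(1+\chi^2)^{1+Z}=(1+\chi^2)e^{T\chi^2/\ell}.$$

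Conditioning on the path can only decrease it. □

### 5.6 Proof of Theorem 6

Below, $T$ is large, $c>0$ is a small constant independent of $T$, and $H$ is chosen as in Lemma 8. We use twice the following consequence of M1: for a density $s$ on $A$,

$$\|\Pi_ms\|^2\le\min(\Phi^2D_m,\|s\|^2).\tag{5.6}$$

**The minimax rate.** The upper bound follows from (2.2), with $D_m\asymp T^{1/(2\alpha+\gamma)}$.

For the lower bound, put $D=\lceil T^{1/(2\alpha+\gamma)}\rceil$, $\ell=cD^{\gamma-1}$ and $a=cD^{-\alpha}$. Let $b\ne0$ be smooth and compactly supported in $(0,1)$, with $\int b=0$ and $|b|\le1$. Put $b_j(x)=b(Dx-j+1)$. For $1\le j\le D$ and $\omega\in\{-1,1\}^D$, define

$$s_{j,\pm}=D\big(\mathbf 1_{[(j-1)/D,\,j/D)}\pm b_j\big),\qquad\pi^\omega_{j,\pm}=\frac{1\pm a\omega_j}{2D}.$$

The marginal density is $1+a\sum_j\omega_jb_j\le2$. Its modulus of smoothness at $t$ is at most $Ca\min(1,(Dt)^r)$, so its Besov seminorm is at most $Cc$.

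Since $\ell\le c$, Lemma 8(a) gives AR. Lemma 8(b) and (5.6) give

$$v_m\le1+CcD^{\gamma-1}\min(D_m,D)\le2D_m^\gamma .$$

All these processes therefore belong to $\mathcal P(\alpha,\gamma)$.

If $\omega$ and $\omega'$ differ in one coordinate, then $\chi^2\le8a^2/D$, and so $T\chi^2/\ell\le8c$. By Lemma 8(c), the chi-square divergence between the two laws of the path is at most one. The two densities differ on a single cell, and their squared distance is $4a^2\|b\|^2/D$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk from below by a positive constant times $D$ times this squared distance. This is of order $a^2\asymp T^{-2\alpha/(2\alpha+\gamma)}$.

**A two-point construction.** Now let $b$ be a smooth probability density compactly supported in $(0,1)$. Take $D\ge2$ and $0<\eta\le p$, with $pD\|b\|_\infty\le1/2$. Then $p\le1/4$. On $A$, put

$$s_1(x)=Db(Dx),\qquad s_0=\frac{1-ps_1}{1-p},$$

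and let

$$\pi=(1-p,\,p),\qquad\pi'=(1-p+\eta,\,p-\eta).$$

Then $f_\pi=1$ and $f_{\pi'}=1-\eta(s_1-1)/(1-p)\le2$. Moreover,

$$d^2:=\|f_{\pi'}-f_\pi\|^2\ge\eta^2D/2 .$$

The modulus of smoothness of $s_1$ at $t$ is at most $C\sqrt D\min(1,(Dt)^r)$. Hence the Besov seminorm of $f_{\pi'}$ is at most $C\eta D^{\alpha+1/2}$.

For both vectors, $1-\sum_j\pi_j^2\le2p$. By Lemma 8(a), both processes satisfy AR once $p\ell^{1+\theta}$ is below a constant depending only on $\theta$. In that case $\mathbb P_\pi\in\mathcal P_0$. Finally, $\chi^2\le2\eta^2/p\le1$.

Suppose that, for some fixed $\zeta>0$,

$$\frac{2T\eta^2}{p\ell}\le\zeta\log T,\qquad d^2\ge T^{-1+3\zeta}.\tag{5.7}$$

The triangle inequality, the Cauchy–Schwarz inequality and Lemma 8(c) give

$$d\le\big(\mathbb E_{\pi'}\|\check f_T-f_{\pi'}\|^2\big)^{1/2}+\big(2T^\zeta\,\mathbb E_\pi\|\check f_T-f_\pi\|^2\big)^{1/2}.$$

By (4.1) with $s=1-\zeta$, the last term is $o(d)$. Consequently, for large $T$,

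$$\mathbb E_{\pi'}\|\check f_T-f_{\pi'}\|^2\ge d^2/4.\tag{5.8}$$

We apply this with two choices of the parameters.

**The term $\psi_T(\alpha)$.** Let $\alpha<\alpha_\theta$. Choose $\zeta>0$ such that $\psi_T(\alpha)\ge T^{-1+4\zeta}$ for large $T$, and take

$$\eta=p=c\Big(\frac{\log T}T\Big)^\tau,\qquad\ell=\frac{2pT}{\zeta\log T},\qquad D=c\,p^{-\min(1,\,2/(2\alpha+1))}.$$

Then

$$pD\le c,\qquad\eta D^{\alpha+1/2}\le c^{\alpha+1/2},\qquad p\ell^{1+\theta}=(2/\zeta)^{1+\theta}c^{2+\theta},$$

and all three are small when $c$ is small. Also $\eta^2D\asymp\psi_T(\alpha)$, so (5.7) holds.

Since $\pi'$ is a point mass, Lemma 8(b) shows that $\mathbb P_{\pi'}\in\mathcal P(\alpha,\gamma)\cap\mathcal W(\alpha)$. By (5.8), the risk at this process is at least of order $\psi_T(\alpha)$.

**The logarithm in $R_T$.** Let $\alpha\ge1/2$ and $0<\gamma\le1/(1+\theta)$. Choose $\zeta>0$ such that $R_T(\alpha,\gamma)\ge T^{-1+4\zeta}$ for large $T$, and take

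$$D=\Big(\frac T{\log T}\Big)^{1/(2\alpha+\gamma)},\qquad\ell=D^\gamma,\qquad p=\frac cD,\qquad\eta=cD^{-\alpha-1/2}\le p .$$

Then

$$pD=\eta D^{\alpha+1/2}=c,\qquad p\ell^{1+\theta}\le c,\qquad\frac{2T\eta^2}{p\ell}=2c\log T .$$

Also $\eta^2D\asymp R_T(\alpha,\gamma)$, so (5.7) holds for small $c$.

Under $\pi'$, the sum in Lemma 8(b) equals $\pi'_0\pi'_1\|\Pi_m(s_1-s_0)\|^2$. As $s_1-s_0=(s_1-1)/(1-p)$ and $S_m$ contains the constants, this is at most $4p\|\Pi_ms_1\|^2$. By (5.6),

$$v_m\le1+CcD^{\gamma-1}\min(D_m,D)\le2D_m^\gamma .$$

Hence $\mathbb P_{\pi'}\in\mathcal P(\alpha,\gamma)$, and (5.8) gives a risk at least of order $R_T(\alpha,\gamma)$. The three lower bounds together prove the theorem. □

### 5.7 Proof of Corollary 7

By (3.3), $\mathcal W(\alpha)\subset\mathcal P(\alpha,0)$ when $\kappa=\max(2,2C_\varphi)$. Corollary 2 and Theorem 4 show that $\tilde f$ satisfies (3.2) uniformly over $\mathcal P$, and that its risk on $\mathcal W(\alpha)$ is $O(\max\{1/T,\psi_T(\alpha)\})$.

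Conversely, (3.2) implies (4.1). For $\alpha<\alpha_\theta$, the process that gives the lower bound $\psi_T(\alpha)$ in Section 5.6 belongs to $\mathcal W(\alpha)$, and $T\psi_T(\alpha)\to\infty$. □

## References

Amorino C., Gloter A., 2022. Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.

Asin N., Johannes J., 2016. Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

Berbee H.C.P., 1979. *Random walks with stationary increments and renewal theory.* Mathematical Centre Tracts, 112, Amsterdam.

Birgé L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 42, 273–325.

Blanke D., 2004. Sample paths adaptive density estimation. Math. Methods Statist., 13, 123–152.

Blanke D., Bosq D., 2000. A family of minimax rates for density estimators in continuous time. Stochastic Anal. Appl., 18, 871–900.

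Bosq D., Blanke D., 2004. Local superefficiency of data-driven projection density estimators in continuous time. SORT, 28, 37–54.

Brown L.D., Low M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist., 24, 2524–2535.

Castellana J.V., Leadbetter M.R., 1986. On smoothed probability density estimation for stationary processes. Stochastic Process. Appl., 21, 179–193.

Comte F., Merlevède F., 2002. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. ESAIM Probab. Stat., 6, 211–238.

Comte F., Merlevède F., 2005. Super optimal rates for nonparametric density estimation via projection estimators. Stochastic Process. Appl., 115, 797–826.

Davydov Yu.A., 1973. Mixing conditions for Markov chains. Theory Probab. Appl., 18, 312–328.

DeVore R.A., Lorentz G.G., 1993. *Constructive approximation.* Springer.

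Kuchibhotla A.K., Balakrishnan S., Wasserman L., 2024. The HulC: confidence regions from convex hulls. J. R. Stat. Soc. Ser. B, 86, 586–622.

Lepskii O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 35, 454–466.

Lerasle M., 2009. Adaptive density estimation of stationary β-mixing and τ-mixing processes. Math. Methods Statist., 18, 59–83.

Lerasle M., 2011. Optimal model selection for density estimation of stationary data under various mixing conditions. Ann. Statist., 39, 1852–1877.

Lerasle M., Oliveira R.I., 2011. Robust empirical mean estimators. arXiv:1112.3914.

Liu H., Gao C., 2017. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.

Lugosi G., Mendelson S., 2020. Risk minimization by median-of-means tournaments. J. Eur. Math. Soc., 22, 925–965.

Tribouley K., Viennet G., 1998. $\mathbb L_p$ adaptive density estimation in a β-mixing framework. Ann. Inst. H. Poincaré Probab. Statist., 34, 179–208.

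Tsybakov A.B., 2009. *Introduction to nonparametric estimation.* Springer.

Uppal A., Singh S., Póczos B., 2020. Robust density estimation under Besov IPM losses. arXiv:2004.08597.

van Beek P., 1972. An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. Z. Wahrsch. Verw. Gebiete, 23, 187–196.

Viennet G., 1997. Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Related Fields, 107, 467–492.
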